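\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Region-Dependent Gain Conditions with Chaos in the Gap:
A Criterion for Robust Almost Global Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

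\begin{abstract}
When a small gain condition holds only near the origin and near infinity,
almost global stability is known to follow from a density inequality in the
gap between the two regions. That inequality forces every recurrent motion in
the gap to expand volume. For smooth systems, it is shown here that expansion
along dominant directions is enough, provided that each chain class in the gap
either contains no surface or satisfies an entropy inequality. The classes may
be chaotic, nonhyperbolic and volume contracting. Stability persists under
time-varying perturbations that act near the gap and have sufficiently many
small derivatives. Convergence times have exponential tails, and the
exceptional set has less than full Hausdorff dimension. The condition is also
necessary for such robust exponential tails whenever no class both contains a
surface and carries a hyperchaotic measure. This includes all smooth systems
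of dimension at most three. Two examples are given.
\end{abstract}

\section{Introduction}

The small gain theorem builds a Lyapunov function for a feedback
interconnection from Lyapunov functions of its subsystems \cite{JMW}. Density
functions, introduced in \cite{Rantzer} and extended to systems with inputs in
\cite{Angeli}, certify instead the convergence of almost all solutions.

The two tools were combined by Stein Shiromoto, Andrieu and Prieur \cite{SAP}.
Their main theorem assumes a local and a non-local small gain condition, and a
positive density $\rho$ with $\dv(\rho h)>0$ in the remaining gap, where $h$
is the vector field. It concludes that the origin is almost globally
asymptotically stable. Networks, inputs and several gaps are treated in
\cite{SFD,FSD}.

Such a density cannot exist if the gap contains a periodic orbit with negative
mean divergence, however unstable that orbit is. Less regular densities can be
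built from the solutions under weak assumptions \cite{LW}, but they come with
no margin against perturbations. A margin is obtained in \cite{AP} for
gradient-like systems whose other equilibria are isolated and exponentially
unstable.

Escape from chaotic sets is understood under hyperbolicity assumptions
\cite{BR,Young}. With a dominated splitting, almost all orbits escape if the
entropy is smaller than the volume expansion along the dominating bundle
\cite{CYZ}. This test loses strength when the bundle contains contracting
directions. For a single smooth diffeomorphism, the works
\cite{Burguet,BCS,BOB} produce invariant measures that are smooth along
unstable discs from positive exponents on a set of positive volume. They are
the closest to the main argument below.

In this work, the density inequality is replaced by volume expansion along
dominant directions, together with a geometric or an entropy condition.
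Neither condition asks the entropy to be smaller than that expansion. The
resulting theorem contains the main theorem of \cite{SAP}, and its additional
cases require a smooth vector field. Its conclusion is an exponential estimate
that is uniform over small time-varying perturbations. For smooth systems a
converse is also proved, in any dimension and with no bound on the entropy,
unless some class both contains a surface and carries a hyperchaotic measure.

The main new step is Proposition \ref{prop:escape}. Its proof magnifies a
curve along the perturbed solutions and passes to a stationary limit. The
magnification idea comes from fractal geometry \cite{Furstenberg,HS}, and the
length estimate is Yomdin's \cite{Yomdin}. The converse adapts the matrix
perturbations of \cite{BDP,BM} and uses a lower bound from \cite{Young}.

Section \ref{sec:background} describes the setting, and Section
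\ref{sec:results} gives the results. Two examples follow in Section
\ref{sec:illustration}. The proofs occupy Section \ref{sec:proofs}, and
Section \ref{sec:conclusion} records what is left open.

{\small\textbf{Notation.} Lebesgue measure is denoted by $\mu$, and by
$|\cdot|$ for subsets of $[0,1]$. The set $\{y:U(y)\le c\}$ is written
$\Omega_{\le c}(U)$, and likewise for other comparisons. The upper Dini
derivative of $U$ along $h$ is $D_h^+U$. The singular values of a matrix $P$
are $s_1\ge s_2\ge\cdots$, and its $i$-th exterior power is $\wedge^iP$, so
that $\|\wedge^iP\|=s_1\cdots s_i$. A \emph{surface} is a $\cC^1$ embedded
two-dimensional disc. For an interval $I$, the nondecreasing affine map of
$[0,1]$ onto its closure is $\theta_I$.}

\section{Background and problem statement}\label{sec:background}

{\bfseries System under consideration.} Let $y=(x,z)\in\R^d$, and write the
interconnection $\dot x=f(x,z)$, $\dot z=g(x,z)$ as
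\begin{equation}\label{eq:system}
\dot y=h(y),\qquad h\in\cC^1,\quad h(0)=0.
\end{equation}
Its flow is $\varphi^t$, and $\varphi=\varphi^1$. The two small gain
conditions are used only through the following consequence, established in
\cite[Sections 3 and 5]{SAP}.

\begin{assumption}\label{hyp:gain}
There are continuous, proper, positive definite functions $U_\ell,U_g$,
locally Lipschitz outside the origin, and numbers $a,b>0$ such that
$D_h^+U_\ell<0$ on $\Omega_{\le a}(U_\ell)\setminus\{0\}$ and $D_h^+U_g<0$ on
$\Omega_{\ge b}(U_g)$.
\end{assumption}

By the invariance principle, the origin is asymptotically stable, its basin
contains $\Omega_{\le a}(U_\ell)$, and every solution enters
$\Omega_{<2b}(U_g)$. The gap and a compact neighbourhood of it are
\[
\bR=\mathrm{cl}\{\Omega_{\le b}(U_g)\setminus\Omega_{\le a}(U_\ell)\},\qquad
\bG=\Omega_{\le2b}(U_g)\cap\Omega_{\ge a/2}(U_\ell).
\]
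Let $\bK$ be the union of the solutions that are defined and bounded on $\R$
and do not converge to the origin. These are exactly the solutions lying in
$\bR$ at all times, so $\bK$ is compact.

An \emph{$\eta$-chain} is a sequence $y_0,\dots,y_T$, $T\ge1$, with
$|\varphi(y_j)-y_{j+1}|\le\eta$. It is \emph{closed} if $y_T=y_0$. A nonempty
compact set $\Lambda=\varphi(\Lambda)$ is \emph{chain transitive} if, for each
$\eta>0$, any two of its points are joined by an $\eta$-chain in $\Lambda$.
Every chain transitive subset of $\bK$ lies in a maximal one, called a
\emph{class}. Classes are invariant under the flow, because
$\bigcup_{0\le t\le1}\varphi^t(\Lambda)$ is chain transitive whenever
$\Lambda$ is.

\begin{definition}
Let $\R^d=E(y)\oplus F(y)$ be a continuous $D\varphi$-invariant splitting over
a compact invariant set $\Lambda$, with $\dim F=k\ge1$. The bundle $F$ is
\emph{dominant} if, for all large integers $T$,
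\begin{equation}\label{eq:dom}
|D\varphi^T(y)u|\le\tfrac12|D\varphi^T(y)v|
\end{equation}
for all $y\in\Lambda$ and all unit vectors $u\in E(y)$, $v\in F(y)$. In
particular, $F=\R^d$ is dominant. Let $J_T(y)=|\det(D\varphi^T(y)|_{F(y)})|$.
The bundle is \emph{expanded} if $\min_\Lambda J_T>1$ for some $T\ge1$.
\end{definition}

If $F$ is expanded, there is $\alpha>0$ such that
\begin{equation}\label{eq:alpha}
J_T\ge e^{k\alpha T}\quad\text{on $\Lambda$, for all large $T$.}
\end{equation}
Individual vectors of $F$ may nevertheless be contracted.

For an ergodic probability measure $\nu$ of $\varphi$, let $\ent(\nu)$ be its
entropy and $\lambda_1(\nu)\ge\dots\ge\lambda_d(\nu)$ its Lyapunov exponents.
The measure is \emph{hyperchaotic} if $\ent(\nu)>0$ and $\lambda_2(\nu)>0$. If
$\nu$ is carried by a set with an expanded dominant bundle of rank $k$, put
\[
\bar\lambda(\nu)=\frac1k\sum_{i=1}^k\lambda_i(\nu)
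=\frac1k\int\log J_1\,d\nu,\qquad
\lambda_*(\nu)=\min\{\lambda_i(\nu):\lambda_i(\nu)\ge\bar\lambda(\nu)\}.
\]
Then $\lambda_*\ge\bar\lambda\ge\alpha$. Moreover, $\lambda_*=\lambda_1$ if
$k\le2$ or if only one exponent is positive.

{\bfseries Problem statement.} For an integer $r\ge1$ and
$0<\varepsilon\le1$, let $\cP(r,\varepsilon)$ consist of the maps $p(t,y)$
that are measurable in $t\ge0$, of class $\cC^r$ in $y$, zero for
$y\notin\bG$, and whose $y$-derivatives of orders $0,\dots,r$ are bounded by
$\varepsilon$. The solution of
\begin{equation}\label{eq:perturbed}
\dot y=h(y)+p(t,y)
\end{equation}
starting from $y$ at time $0$ is $Y_p(t,y)$. The \emph{exceptional set}
$\aleph_p$ consists of those $y$ for which it does not tend to $0$. The origin
is stable for \eqref{eq:perturbed}, so it is almost globally asymptotically
stable exactly when $\mu(\aleph_p)=0$. The aim is to decide when the following
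stronger property holds.

\begin{definition}
System \eqref{eq:system} has \emph{robust exponential tails} if there are
$r,\varepsilon$ and $\kappa>0$ such that, for all $0<\varrho<s$, some $C$
satisfies
\begin{equation}\label{eq:tails}
\mu\{y:|y|\le s,\ |Y_p(t,y)|\ge\varrho\}\le Ce^{-\kappa t}
\quad\text{for all }t\ge0,\ p\in\cP(r,\varepsilon).
\end{equation}
\end{definition}

\section{Assumptions and main results}\label{sec:results}

\begin{assumption}\label{hyp:main}
Every class $\Lambda$ carries an expanded dominant bundle $F$ and satisfies at
least one of the following conditions.
\begin{enumerate}
\item[(a)] $F=\R^d$.
\item[(b)] $h\in\cC^\infty$, and $\Lambda$ contains no surface.
\item[(c)] $h\in\cC^\infty$, and there is $\kappa_0>0$ such that
$\ent(\nu)\le\lambda_*(\nu)-\kappa_0$ for every ergodic measure $\nu$ on
$\Lambda$.
\end{enumerate}
\end{assumption}

The rank and the condition used may change from class to class. Condition (b)
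holds for every class of topological dimension at most one, whatever its
entropy. Condition (c) is automatic for a class of zero entropy.

Expansion can be certified by a density. A dominant bundle of given rank is
unique, hence invariant under the flow. Let $\Pi_F$ be the orthogonal
projection onto $F$. By Liouville's formula, $F$ is expanded as soon as a
positive $\cC^1$ function $\rho$ satisfies
\begin{equation}\label{eq:density}
\nabla\rho\cdot h+\rho\,\tr(\Pi_FDh)>0\quad\text{on }\Lambda.
\end{equation}
For $F=\R^d$, the left side is $\dv(\rho h)$.

\begin{proposition}\label{prop:escape}
Under Assumptions \ref{hyp:gain} and \ref{hyp:main}, each class has an open
neighbourhood $\bN$ and positive constants $r,\varepsilon,\kappa,C$ such that
\begin{equation}\label{eq:escape}
\mu\{y:Y_p(j,y)\in\bN\text{ for }j=0,\dots,T\}\le Ce^{-\kappa T}
\end{equation}
for all integers $T\ge0$ and all $p\in\cP(r,\varepsilon)$. In case (a), one
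can take $r=1$.
\end{proposition}

This estimate is proved in Section \ref{sec:proof-escape}. It leads to the
main result, proved in Section \ref{sec:proof-main}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{hyp:gain} and \ref{hyp:main}, system \eqref{eq:system}
has robust exponential tails. With the corresponding $r$ and $\varepsilon$,
there is $d_0<d$ such that, for every $p\in\cP(r,\varepsilon)$, the set
$\aleph_p$ is closed and has Hausdorff dimension at most $d_0$. In particular,
the origin is almost globally asymptotically stable for \eqref{eq:system} and
for \eqref{eq:perturbed}. If every class satisfies (a), one can take $r=1$.
\end{theorem}

Since $\bK\subset\bR$, inequality \eqref{eq:density} with $F=\R^d$ gives the
main theorem of \cite{SAP}, with a stronger conclusion.

\begin{corollary}\label{cor:density}
Under Assumption \ref{hyp:gain}, suppose that a $\cC^1$ function $\rho$
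satisfies $\rho>0$ and $\dv(\rho h)>0$ on $\bR$. Then all conclusions of
Theorem \ref{thm:main} hold with $r=1$.
\end{corollary}

The next proposition shows that expansion cannot be dispensed with. It adapts
\cite[Theorem 3]{BM} to chains, and is proved in Section \ref{sec:proof-sink}.

\begin{proposition}\label{prop:sink}
Under Assumption \ref{hyp:gain}, suppose that some class carries no expanded
dominant bundle. Then every $\cP(r,\varepsilon)$ contains a time-periodic $p$
for which \eqref{eq:perturbed} has an exponentially stable periodic solution
in $\bG$.
\end{proposition}

\begin{theorem}\label{thm:converse}
Let Assumption \ref{hyp:gain} hold and let $h\in\cC^\infty$. Consider the
statements:
\begin{enumerate}
\item[(i)] Assumption \ref{hyp:main} holds.
\item[(ii)] System \eqref{eq:system} has robust exponential tails.
\item[(iii)] Every class carries an expanded dominant bundle, and there is
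$\kappa>0$ such that $\ent(\nu)\le\sum_i\max\{\lambda_i(\nu),0\}-\kappa$ for
every ergodic measure $\nu$ on $\bK$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). The three statements are
equivalent if no class both contains a surface and carries a hyperchaotic
measure. This is always the case for $d\le3$.

If no class contains a surface, they are also equivalent to almost global
asymptotic stability of the origin for all $p$ in some $\cP(r,\varepsilon)$.
\end{theorem}

In the stated range, there are therefore just two obstructions to robust
exponential tails. Either a class can be stabilized by an arbitrarily small
periodic perturbation, or the entropy of some measures comes arbitrarily close
to the sum of their positive exponents. The proof is in Section
\ref{sec:proof-converse}.

\section{Illustration}\label{sec:illustration}

\subsection{An interconnection with constant negative divergence}

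Let $x,z\in\R^3$ and $Sx=(-x_2,x_1,0)$. Put $q=(x_1^2+x_2^2)^{1/2}$ and
$\Delta=(q-2)^2+x_3^2$. Let $\Psi(x)=\psi(\Delta)$, where
$\psi(\Delta)=6e^{-1/(1-\Delta)}$ for $\Delta<1$ and $\psi(\Delta)=0$
otherwise. Consider the smooth system
\[
\dot x=(S-I)x+z,\qquad \dot z=(S-I)z-\nabla\Psi(x).
\]
Both subsystems are input-to-state stable. The function
$U=\max\{|x|,2|z|\}$ satisfies $D_h^+U\le-U/2$ when $U\le1$ and when
$U\ge4\max|\nabla\Psi|$. Hence Assumption \ref{hyp:gain} holds.

Let $\Theta(x)=|x|^2/2+\Psi(x)$. The variable $\xi=e^{-tS}x$ obeys
$\ddot\xi+2\dot\xi+\nabla\Theta(\xi)=0$. With $u=2\psi'(\Delta)\le0$, the
nonzero critical points of $\Theta$ solve
\[
q+u(q-2)=0,\qquad(1+u)x_3=0.
\]
These equations force $x_3=0$ and $2<q<3$. On $x_3=0$, the function
$q+u(q-2)$ is analytic on $[2,3)$, positive near both ends, and negative at
$q=5/2$. There is thus a finite, nonzero number of critical circles. Each
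gives a periodic orbit in $\bK$. Since $\dv h\equiv-6$, integration along such
an orbit shows that no density as in \cite{SAP} exists.

The energy $\mathcal E=|z-x|^2/2+\Theta(x)$ strictly decreases under $\varphi$
outside the origin and these orbits. Suppose it were not constant on a class
$\Lambda$. Choose a value $e$, strictly between its extrema on $\Lambda$, that
it does not take on these orbits. Then $\varphi$ maps
$\Lambda\cap\Omega_{\le e}(\mathcal E)$ into $\Omega_{<e}(\mathcal E)$, and
fine chains in $\Lambda$ cannot leave this set. This is a contradiction, so
the classes are the periodic orbits.

On a critical circle, the Hessian of $\Theta$ has the eigenvalue
$1+u=-2/(q-2)<0$. Each orbit therefore has a nontrivial unstable bundle, which
is dominant and expanded. Condition (b) holds, and Theorem \ref{thm:main}
applies.

\subsection{Fast stable modes}

Take any smooth system with $d=3$ that satisfies the hypotheses of Corollary
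\ref{cor:density}. Append states $w$ with $\dot w=-\beta w$, where
$\beta>3\max_\bR\|Dh\|$. Assumption \ref{hyp:gain} holds with
$\max\{U_\ell,|w|\}$ and $\max\{U_g,|w|\}$. The divergence is now negative on
$\bK\times\{0\}$, so the theorem of \cite{SAP} no longer applies unless $\bK$
is empty.

The bundle $F=\R^3\times\{0\}$ is dominant and expanded. An ergodic measure of
positive entropy has exponents $\lambda_1>0=\lambda_2>\lambda_3$ along $F$
(see Section \ref{sec:proof-converse}). Ruelle's inequality \cite{Ruelle} for
the inverse of the original flow gives
\[
\ent(\nu)\le-\lambda_3=\lambda_1-3\bar\lambda\le\lambda_*-3\alpha.
\]
Thus (c) holds with $\kappa_0=\alpha$. No comparison is needed between the
entropy and the volume expansion $3\bar\lambda$, which may be arbitrarily
small.

\section{Proofs}\label{sec:proofs}

For estimates near $\bG$, multiply $h$ by a smooth compactly supported
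function equal to one on a ball containing the $1$-neighbourhood of
$\Omega_{\le2b}(U_g)$. This sublevel set is positively invariant for
\eqref{eq:perturbed}, so solutions starting in it are unchanged. Put
$L=1+\sup\|Dh\|$. Transition maps over a time $t$, and their inverses, are
$e^{Lt}$-Lipschitz.

If $h\in\cC^r$ and $\tau$ is fixed, the transition maps over $[s,s+\tau]$ have
bounded derivatives of orders $1,\dots,r$. They tend to $\varphi^\tau$ in
$\cC^r$ as $\varepsilon\to0$. Both facts are uniform in $s$ and
$p\in\cP(r,\varepsilon)$. Note also that $\cP(r,\varepsilon)$ is invariant
under forward time shifts.

\subsection{Proof of Proposition \ref{prop:escape}}\label{sec:proof-escape}

The argument is by contradiction and has four parts. The first estimates the
growth of tangent vectors and settles case (a). The second magnifies a segment
of initial conditions. The third takes a stationary limit, and the fourth
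shows that this limit violates both (b) and (c).

The following form of Yomdin's lemma \cite{Yomdin} is proved in Section
\ref{sec:proof-claim}.

\begin{claim}\label{claim:yomdin}
For each $q\ge1$ there is $C_q$, depending only on $q$ and $d$, with the
following property. Let $u:[0,1]\to\R^d$ be of class $\cC^q$ with
$|u^{(q)}|\le M\beta$, where $M\ge1$, and let $B$ have diameter at most
$\beta$. Then $u^{-1}(B)$ is covered by at most $C_qM^{1/q}$ intervals $I$ for
which the derivatives of $u\circ\theta_I$ of orders $1,\dots,q$ are bounded by
$\beta$.
\end{claim}

\textsc{First part.} Fix a class $\Lambda$, its bundle $F$, and $\alpha$ as in
\eqref{eq:alpha}. In case (a), take $r=1$. Otherwise take $r\ge3$ with
\[
L/(r-1)\le\min\{\alpha/2,\kappa_0/4\},
\]
where $\kappa_0=1$ in case (b). Choose an integer $\tau$ for which
\eqref{eq:dom} and \eqref{eq:alpha} hold with $T=\tau$, and put
$M=2e^{L\tau}$. In cases (b) and (c), take $\tau$ so large that also
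\begin{equation}\label{eq:constants}
3+L\tau/r<\alpha\tau,\qquad C_{r-1}M^{1/(r-1)}\le e^{\kappa_0\tau/2}.
\end{equation}

Suppose that the proposition fails for this $r$. For each $i\ge1$ there are
then $p_i\in\cP(r,1/i)$ and $T_i$ such that
\[
Z_i=\{y:\operatorname{dist}(Y_{p_i}(j\tau,y),\Lambda)<1/i
\text{ for }j=0,\dots,T_i\}
\]
has measure at least $ie^{-T_i/i}$. These measures are bounded. Hence
$T_i\to\infty$ and $\log\mu(Z_i)=o(T_i)$. The index $i$ is omitted when
possible. Write $y_j=Y_p(j\tau,y)$, and let $\Phi_j$ be the transition map
from time $j\tau$ to time $(j+1)\tau$.

Extend $E$ and $F$ continuously to a neighbourhood of $\Lambda$, and extend
$J_\tau$ to a positive continuous function $J$ on $\R^d$. Consider graphs of
linear maps $F(y)\to E(y)$ of norm at most $\eta$. On $\Lambda$, by
\eqref{eq:dom}, $D\varphi^\tau$ sends them to graphs of norm at most $\eta/2$.
For large $i$ and $y\in Z_i$, the successive images of $F(y)$ under the maps
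$D\Phi_j(y_j)$, $j<T$, are therefore graphs of norm at most $\eta$. Each step
multiplies their $k$-dimensional volume by a factor that is uniformly close to
$J(y_j)$ when $\eta$ is small and $i$ is large. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:growth}
\log\|\wedge^kD_yY_p(T\tau,y)\|\ge\sum_{j<T}\log J(y_j)-o(T),
\end{equation}
uniformly for $y\in Z_i$ as $i\to\infty$.

In case (a), the Jacobian determinant of $Y_p(T\tau,\cdot)$ is thus at least
$e^{d\alpha\tau T/2}$ on $Z_i$ for large $i$. This map is injective and sends
$Z_i$ into a fixed bounded set. So $\mu(Z_i)$ is exponentially small, a
contradiction. From now on, (b) or (c) is assumed.

\textsc{Second part.} By the chain rule, there is $\beta\in(0,1]$ such that,
whenever $\Phi$ is $\varphi^\tau$ or one of the $\Phi_j$, $\sigma$ is a curve,
$1\le s\le r$ and $\beta'\le\beta$,
\begin{equation}\label{eq:chain}
\max_{1\le s'\le s}|\sigma^{(s')}(t)|\le\beta'
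\quad\Longrightarrow\quad|(\Phi\circ\sigma)^{(s)}(t)|\le M\beta'.
\end{equation}
Indeed, this derivative equals $D\Phi\,\sigma^{(s)}+O(\beta'^2)$. Call a
$\cC^r$ curve $\sigma:[0,1]\to\R^d$ \emph{small} if its derivatives of orders
$1,\dots,r$ are bounded by $\beta$.

For every matrix $P$, some coordinate vector $e$ satisfies
$|Pe|\ge d^{-1/2}\|\wedge^kP\|^{1/k}$. Cover $Z_i$ by a bounded number of
cubes of side $\beta$ and apply Fubini's theorem. This gives a coordinate
vector $e$, a segment $\sigma_0(t)=y^0+t\beta e$ and a Borel set
$A\subset[0,1]$ such that $\log|A|=o(T)$ and, for $t\in A$, the point
$y=\sigma_0(t)$ lies in $Z_i$ and satisfies
\begin{equation}\label{eq:vector}
\log|D_yY_p(T\tau,y)e|\ge\frac1k\sum_{j<T}\log J(y_j)-o(T).
\end{equation}

Nested partitions of $[0,1]$ into dyadic intervals are now defined, endpoints
being ignored. Let $Q_j=Q_j(t)$ be the interval of the $j$-th partition that
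contains $t$, with $Q_0=[0,1]$. The construction keeps the curves
\[
\sigma_j=Y_p(j\tau,\cdot)\circ\sigma_0\circ\theta_{Q_j}
\]
small. Given $\sigma_j$, call a dyadic interval $I\subset[0,1]$
\emph{admissible} if $|I|\le1/2$ and $\Phi_j\circ\sigma_j\circ\theta_I$ is
small. By \eqref{eq:chain}, every dyadic $I$ with $|I|\le1/M$ is admissible.
Subdivide $Q_j$ into the images under $\theta_{Q_j}$ of the maximal admissible
intervals. Put
\[
t_j=\theta_{Q_j}^{-1}(t),\qquad
c_j=\log\frac{|Q_j|}{|Q_{j+1}|}\in[\log2,\log(2M)].
\]

Two properties of the numbers $c_j$ will be needed. First,
\[
\beta\ge|\sigma_T'(t_T)|=\beta|Q_T|\,|D_yY_p(T\tau,y)e|,
\]
so \eqref{eq:vector} yields
\begin{equation}\label{eq:cuts}
\sum_{j<T}c_j\ge\frac1k\sum_{j<T}\log J(y_j)-o(T)\qquad(t\in A).
\end{equation}
Second, little subdivision takes place where the curve is flat:
\begin{equation}\label{eq:flat}
\max_{1\le s<r}|\sigma_j^{(s)}(t_j)|\le\frac{\beta}{4M}
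\quad\Longrightarrow\quad c_j\le3+L\tau/r.
\end{equation}
To check this, let $I$ be the largest dyadic interval containing $t_j$ with
$|I|\le\min\{1/2,(2M)^{-1/r}\}$, and let
$u=\Phi_j\circ\sigma_j\circ\theta_I$. By \eqref{eq:chain},
$|u^{(r)}|\le\beta/2$ everywhere, and $|u^{(s)}|\le2^{-s}\beta/4$ at
$\theta_I^{-1}(t_j)$ for $1\le s<r$. Taylor's formula shows that $u$ is small.
Hence
\[
c_j\le-\log|I|\le\log4+r^{-1}\log(2M)\le3+L\tau/r.
\]

\textsc{Third part.} Let $\mathcal S$ be the closure in $\cC^{r-1}$ of the
small curves that meet $\Omega_{\le2b}(U_g)$. It is compact by the
Arzel\`a--Ascoli theorem. For large $i$ and $t\in A$, the sequence
$(\sigma_j,t_j,c_j)_{j\ge0}$ belongs to the compact metrizable space
\[
\big(\mathcal S\times[0,1]\times[\log2,\log(2M)]\big)^{\mathbb N}.
\]
Choose $t$ uniformly in $A$, and shift this sequence by an independent integer
chosen uniformly in $\{0,\dots,T-1\}$. Let $\Prob_i$ be the resulting law.
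Along a subsequence, $\Prob_i$ converges weakly to a shift-invariant
probability $\Prob$.

On the sequence space, write $x_j=\sigma_j(t_j)$ and $v_j=\sigma_j'(t_j)$. The
limit has the following properties.
\begin{enumerate}
\item[(P1)] Almost surely, $x_j\in\Lambda$, $x_{j+1}=\varphi^\tau(x_j)$ and
$v_{j+1}=e^{-c_j}D\varphi^\tau(x_j)v_j$.
\item[(P2)] $\int c_0\,d\Prob\ge k^{-1}\int\log J(x_0)\,d\Prob$.
\item[(P3)] The variable $t_0$ is uniform on $[0,1]$ and independent of
$\sigma_0$.
\item[(P4)] Almost surely, $v_0=0$ implies $c_0\le3+L\tau/r$.
\end{enumerate}
Property (P1) follows from the definition of $Z_i$ and the convergence of
$\Phi_j$ to $\varphi^\tau$. Property (P2) is the limit of \eqref{eq:cuts}.

For (P3), let $m_j$ be the mean of $\log(|A\cap Q_j(t)|/|Q_j(t)|)$ over
$t\in A$. Then $m_0=\log|A|$ and $m_j\le0$. For $s\ge1$, compare the
conditional laws of $Q_{j+s}$ given $Q_j$ when $t$ is uniform on $A$ and when
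$t$ is uniform on $[0,1]$. The mean, over $t\in A$, of the relative entropy of
the first with respect to the second is $m_{j+s}-m_j$. In particular $m_j$ is
nondecreasing, and for fixed $s$,
\[
\frac1T\sum_{j<T}(m_{j+s}-m_j)\le\frac sT\log\frac1{|A|}\longrightarrow0.
\]
By Pinsker's inequality, the average total variation distance between the two
laws tends to zero. Now $Q_j$ determines $\sigma_j$, and $Q_{j+s}$ determines
$t_j$ up to $2^{-s}$. When $t$ is uniform on $[0,1]$, $t_j$ is uniform given
$Q_j$. Letting $i\to\infty$ and then $s\to\infty$ gives, for every continuous
function $\chi$,
\[
\int\chi(\sigma_0,t_0)\,d\Prob=\int\!\!\int_0^1\chi(\sigma_0,t)\,dt\,d\Prob.
\]
This is (P3).

For (P4), observe that a zero of $\sigma_0'$ at which some derivative
$\sigma_0^{(s)}$, $2\le s<r$, is nonzero is an isolated zero. There are
countably many such points. By (P3), almost surely on $\{v_0=0\}$ all
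derivatives of orders $1,\dots,r-1$ vanish at $t_0$. The open set
\[
\Big\{\max_{1\le s<r}|\sigma_0^{(s)}(t_0)|<\beta/(4M),\quad
c_0>3+L\tau/r\Big\}
\]
is null for every $\Prob_i$ by \eqref{eq:flat}, hence null for $\Prob$. This
proves (P4).

\textsc{Fourth part.} Let $\Prob_\omega$ be the ergodic component of $\Prob$
at the sequence $\omega$, and let $\bar c(\omega)=\int c_0\,d\Prob_\omega$.
The law of $x_0$ under $\Prob_\omega$ is ergodic for $\varphi^\tau$. Averaging
its images under $\varphi^0,\dots,\varphi^{\tau-1}$ gives a $\varphi$-ergodic
measure $\nu_\omega$ on $\Lambda$. The entropy and exponents of that law for
$\varphi^\tau$ are $\tau$ times those of $\nu_\omega$. By (P2), the invariant
set
\[
\mathbf W=\{\omega:\bar c(\omega)\ge\tau\bar\lambda(\nu_\omega)\}
\]
has positive probability.

The event $\{v_0=0\}$ is invariant by (P1). On it,
$\bar c<\alpha\tau\le\tau\bar\lambda$ by (P4) and \eqref{eq:constants}. So
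$v_0\ne0$ almost surely on $\mathbf W$. There, (P1) gives
\[
\log|D\varphi^{n\tau}(x_0)v_0|=\log|v_n|+\sum_{j<n}c_j.
\]
The numbers $|v_n|$ are at most $\beta$ and, by recurrence, do not tend to
zero. After division by $n$, the left side converges to a Lyapunov exponent of
$\varphi^\tau$ by Oseledets' theorem, and the sum converges to $\bar c$ by
Birkhoff's theorem. Thus $\bar c/\tau$ is an exponent of $\nu_\omega$, and it
is at least $\bar\lambda(\nu_\omega)$. Almost surely on $\mathbf W$,
therefore,
\begin{equation}\label{eq:exponent}
\lim_{n\to\infty}\frac1n\log|D\varphi^{n\tau}(x_0)v_0|
=\bar c(\omega)\ge\tau\lambda_*(\nu_\omega)>0.
\end{equation}

\emph{Case (b).} By (P1) and (P3), almost surely the whole curve $\sigma_0$
lies in the closed set $\Lambda$. By (P3) and \eqref{eq:exponent}, there are
such a curve $\sigma$ and a set of parameters $t$ of positive measure for
which $|D\varphi^{n\tau}(\sigma(t))\sigma'(t)|\to\infty$.

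If $h\circ\sigma$ vanished on this set, then $Dh(\sigma(t))\sigma'(t)=0$ at a
non-isolated point $t$ of the set. The vector $\sigma'(t)$ would then be fixed
by the linearized flow, which is impossible. So $h(\sigma(t))\ne0$ for some
$t$ in the set. The vectors $D\varphi^sh=h\circ\varphi^s$ are bounded, so
$\sigma'(t)$ and $h(\sigma(t))$ are linearly independent. Near $(0,t)$, the
map $(s,t')\mapsto\varphi^s(\sigma(t'))$ parametrizes a surface in $\Lambda$.
This contradicts (b).

\emph{Case (c).} By \eqref{eq:exponent},
$\tau\ent(\nu_\omega)\le\bar c(\omega)-\kappa_0\tau$ on $\mathbf W$. Hence
there are a rational number $H$ and an invariant set
$\mathbf W'\subset\mathbf W$ of positive probability on which
\[
\tau\ent(\nu_\omega)<H,\qquad \bar c(\omega)>H+\tfrac34\kappa_0\tau.
\]
Take a finite Borel partition of $\Lambda$ into cells of diameter at most
$\beta$. An \emph{$n$-cylinder} is a set of points $x\in\Lambda$ for which the
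cells containing $\varphi^\tau(x),\dots,\varphi^{n\tau}(x)$ are prescribed.
Let $\nu$ be the law of $x_0$ conditioned on $\mathbf W'$. Let $X_n$ be the
union of the $n$-cylinders of $\nu$-measure at least $e^{-nH}$. There are at
most $e^{nH}$ of them.

The ergodic components of $\nu$ have entropy less than $H$ for
$\varphi^\tau$. So $\nu(X_n)\to1$ by the Shannon--McMillan--Breiman theorem.
Together with \eqref{eq:exponent}, this shows that the events
\[
\mathbf E_n=\big\{\sigma_0(t_0)\in X_n,\quad
|(\varphi^{n\tau}\circ\sigma_0)'(t_0)|\ge e^{n(H+3\kappa_0\tau/4)}\big\}
\]
satisfy $\liminf_n\Prob(\mathbf E_n)\ge\Prob(\mathbf W')>0$.

On the other hand, fix $\sigma\in\mathcal S$. Apply Claim \ref{claim:yomdin}
$n$ times with $q=r-1$, using \eqref{eq:chain} and \eqref{eq:constants}. The
preimage under $\sigma$ of an $n$-cylinder is covered by at most
$e^{n\kappa_0\tau/2}$ intervals, and $\varphi^{n\tau}\circ\sigma$ has length
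at most $\beta$ on each of them. Consequently,
\[
\int_{\sigma^{-1}(X_n)}|(\varphi^{n\tau}\circ\sigma)'(t)|\,dt
\le\beta e^{n(H+\kappa_0\tau/2)}.
\]
Markov's inequality and (P3) give
$\Prob(\mathbf E_n)\le\beta e^{-n\kappa_0\tau/4}\to0$. This contradiction
completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

The first two parts extend \eqref{eq:escape} to all of $\bG$. The third proves
\eqref{eq:tails}, and the fourth bounds the dimension.

\textsc{First part.} Shrink each neighbourhood given by Proposition
\ref{prop:escape} to a finite union of rational balls that still contains its
class. This leaves a countable family $\bN_1,\bN_2,\dots$. There are $\eta>0$
and $n_0$ such that every closed $\eta$-chain in $\bG$ lies in one of
$\bN_1,\dots,\bN_{n_0}$.

Otherwise, for every $n$, some closed $(1/n)$-chain in $\bG$ lies in none of
the first $n$ sets. A subsequence of these chains converges in the Hausdorff
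distance to a compact set $\Lambda'\subset\bG$. Replacing their points by
nearest points of $\Lambda'$ gives arbitrarily fine and arbitrarily dense
closed chains in $\Lambda'$. So $\Lambda'$ is invariant and chain transitive.
It lies in a class, hence in one of the open sets. The same set then contains
all late chains of the subsequence, a contradiction.

Choose $r,\varepsilon,\kappa,C$ common to $\bN_1,\dots,\bN_{n_0}$, with $r=1$
if all classes satisfy (a). Reduce $\varepsilon$ so that the samples
$y_j=Y_p(j,y)$ form $(\eta/2)$-chains.

\textsc{Second part.} Partition $\bG$ into $N$ cells of diameter at most
$\eta/2$, and suppose $y_0,\dots,y_T\in\bG$. Starting with $j=0$, mark the
last index $j'\le T$ at which the cell of $y_j$ is visited, and repeat from
$j'+1$. At most $N$ indices are marked. If $j'>j$, then
$y_j,\dots,y_{j'-1},y_j$ is a closed $\eta$-chain. Thus, on any interval of
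unmarked indices, the samples stay in one of $\bN_1,\dots,\bN_{n_0}$.

Take an integer $B$ with $\kappa(B-1)\ge dL+1$. Let $T\ge B^{N+1}$ and
$q=\lfloor T/B^{N+1}\rfloor$. One of the $N+1$ intervals $[B^iq,B^{i+1}q)$,
$0\le i\le N$, has no mark. Fix this interval and the neighbourhood, apply
\eqref{eq:escape} from time $B^iq$, and pull back to time $0$. The
corresponding initial conditions have measure at most
\[
e^{dLB^iq}\,Ce^{-\kappa((B-1)B^iq-1)}\le Ce^{\kappa}e^{-q}.
\]
Summing over the finitely many choices gives, with new constants,
\begin{equation}\label{eq:gap}
\mu\{y:Y_p(j,y)\in\bG\text{ for }j=0,\dots,T\}\le Ce^{-\kappa T}.
\end{equation}

\textsc{Third part.} Return to the original vector field and fix
$0<\varrho<s$. Outside $\bG$, solutions follow \eqref{eq:system}. Hence those
with $|y|\le s$ remain in a fixed bounded set, and lie in
$\Omega_{\le2b}(U_g)$ from some time $t_1$ on. A solution that enters
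$\Omega_{<a/2}(U_\ell)$ has norm less than $\varrho$ after a further time
$t_2$. Both times are independent of $p$.

If $t\ge t_1+t_2$ and $|Y_p(t,y)|\ge\varrho$, the solution therefore stays in
$\bG$ on $[t_1,t-t_2]$. The Jacobian determinant of $Y_p(t_1,\cdot)$ is
bounded below on $\{|y|\le s\}$, uniformly in $p$. So \eqref{eq:gap} implies
\eqref{eq:tails}.

\textsc{Fourth part.} A point belongs to $\aleph_p$ exactly when its solution
never enters the open set $\Omega_{<a/2}(U_\ell)$. Hence $\aleph_p$ is closed.

The passage from escape rates to dimension is classical; see \cite{SW}. Choose
$\varrho\le1$ with $|y|\ge2\varrho$ on $\bG$, and reduce $\kappa$ so that
$\kappa\le L$. If $y\in\aleph_p\cap\bG$ and $|y'-y|\le\varrho e^{-Lt}$,
Gronwall's inequality gives $|Y_p(t,y')|\ge\varrho$. By \eqref{eq:tails}, the
$\eta$-neighbourhood of $\aleph_p\cap\bG$ has measure $O(\eta^{\kappa/L})$ as
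$\eta\to0$. This set therefore has Hausdorff dimension at most
$d_0=d-\kappa/L$.

The same holds for every integer time shift of $p$. The set $\aleph_p$ is the
countable union of the preimages of these sets under the local diffeomorphisms
$Y_p(j,\cdot)$. Its dimension is thus at most $d_0$.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:sink}}\label{sec:proof-sink}

Let $\Lambda$ be the class in question, and let $F$ be its dominant bundle of
least rank $k$. Fix $y^*\in\Lambda$ and $0<\eta<1/4$. A \emph{loop} of length
$T$ is a closed $\eta$-chain $y_0,\dots,y_T$ in $\Lambda$ based at $y^*$,
together with matrices $B_j$ satisfying $\|B_j-I\|\le\eta$. Its \emph{product}
is
\[
P=B_{T-1}D\varphi(y_{T-1})\cdots B_0D\varphi(y_0).
\]
Loops can be concatenated. By compactness, any two points of $\Lambda$ are
joined by an $\eta$-chain of uniformly bounded length.

\textsc{First part.} Let $1\le i<k$. It is shown that, for any subspaces
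$H,H'$ of dimensions $i$ and $d-i$, there is a loop of uniformly bounded
length whose product $X$ satisfies $XH\cap H'\ne\{0\}$.

By \cite[Theorem A]{BG}, a dominant bundle of rank $i$ exists if and only if
the ratio $s_{i+1}/s_i$ for $D\varphi^n(y)$ decays exponentially in $n$,
uniformly on $\Lambda$. Put $\vartheta=1-\eta^2/2$. Since $i<k$, there are
$y\in\Lambda$ and $n\ge1$ such that $A=D\varphi^n(y)$ satisfies
\[
\vartheta^{n-1}s_i\le\tfrac12\eta^2s_{i+1}.
\]
Join $y^*$ to $y$, and $\varphi^n(y)$ to $y^*$, by fixed chains. Along the
resulting closed chain, transport $H$ forward from the start and $H'$ backward
from the end, with all $B_j=I$. This gives subspaces $H_j,H_j'$ at
$\varphi^j(y)$, $0\le j\le n$. At each of these times, a matrix within $\eta$
of $I$ may be inserted.

If unit vectors $u\in H_j$ and $v\in H_j'$ satisfy $|u-v|\le\eta$ for some
$j$, inserting $I+(v-u)u^\top$ suffices. Otherwise each projection $\pi_j$
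onto $H_j$ along $H_j'$ is defined and has norm at most $2/\eta$. By the
minimax principle, there are unit vectors $u\in H_0$ and $v\in H_0'$ with
$|Au|\le s_i$ and $|Av|\ge s_{i+1}$. Insert $I+\eta vu^\top$ at time $0$, and
$I-\frac12\eta^2\pi_j$ at times $0<j<n$. The vector $u$ is sent to
\[
w=\vartheta^{n-1}Au+\eta Av,\qquad\text{and}\qquad|w-\eta Av|\le\eta|w|.
\]
A last insertion sends $w$ to $\eta Av\in H_n'$, as required.

\textsc{Second part.} Let $P$ be the product of a loop. Let $H$ be spanned by
its first $i$ left singular vectors, and $H'$ by its last $d-i$ right singular
vectors. Take $X$ from the first part. Write $\wedge^iP=P_1+P_2$, where $P_1$
is the leading rank-one term of the singular value decomposition. Then
\[
\|P_1\|=s_1\cdots s_i,\qquad\|P_2\|=s_1\cdots s_{i-1}s_{i+1}.
\]
The relation $XH\cap H'\ne\{0\}$ gives $P_1(\wedge^iX)P_1=0$. Therefore
\begin{equation}\label{eq:mix}
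\|\wedge^i(PXP)\|\le3\|\wedge^iX\|\,\|\wedge^{i-1}P\|\,\|\wedge^{i+1}P\|.
\end{equation}

Call $(\zeta_1,\dots,\zeta_k)$ \emph{attainable} if some sequence of loops
with lengths $T\to\infty$ satisfies
$\limsup T^{-1}\log\|\wedge^jP\|\le\zeta_j$ for $1\le j\le k$. Put
$\zeta_0=0$. By \eqref{eq:mix} and submultiplicativity, an attainable vector
stays attainable when one coordinate $\zeta_i$, $1\le i<k$, is replaced by
$(\zeta_{i-1}+\zeta_{i+1})/2$.

Since $F$ is not expanded, for each $T$ some $y\in\Lambda$ has $J_T(y)\le1$.
Domination bounds $\|\wedge^kD\varphi^T(y)\|$ by a constant times $J_T(y)$.
Closing these orbit segments into loops shows that $\zeta_j=c\,j(k-j)$ is
attainable with $c=L$. Performing the replacements for $i=1,\dots,k-1$ yields
coordinates at most
\[
c\,(j(k-j)-1)\le c\,(1-k^{-2})\,j(k-j),\qquad1\le j<k.
\]
Hence every $c>0$ is allowed, and some loop has $\|P\|<e^{\eta T}$. Replace
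each $B_j$ by $e^{-\eta}B_j$. Now $\|B_j-I\|\le2\eta$ and $\|P\|<1$.

\textsc{Third part.} For $t=j+s$ with $0\le s<1$ and $0\le j<T$, define
\[
\xi(t)=\varphi^s(y_j)+s\,(y_{j+1}-\varphi(y_j)),\qquad
\Xi(t)=(I+s(B_j-I))D\varphi^s(y_j),
\]
and extend both periodically. The functions $u=\dot\xi-h(\xi)$ and
$\Gamma=\dot\Xi\,\Xi^{-1}-Dh(\xi)$, defined between integer times, tend to
zero uniformly as $\eta\to0$. Fix a smooth function $\chi$ supported in $\bG$
and equal to one near $\bK$, and put
\[
p(t,y)=\chi(y)\big(u(t)+\Gamma(t)(y-\xi(t))\big).
\]
For small $\eta$, this map belongs to $\cP(r,\varepsilon)$, and $\xi$ is a
periodic solution of \eqref{eq:perturbed} in $\bG$. The linearization along
$\xi$ has transition matrix $B_jD\varphi(y_j)$ on $[j,j+1]$. Its monodromy
matrix is $P$, so $\xi$ is exponentially stable.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:converse}}\label{sec:proof-converse}

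The implication (i)$\Rightarrow$(ii) is Theorem \ref{thm:main}.

Assume (ii). Then $\mu(\aleph_p)=0$ for all $p\in\cP(r,\varepsilon)$. A stable
periodic solution in $\bG$ as in Proposition \ref{prop:sink} would attract an
open set. So every class carries an expanded dominant bundle.

The following bound is due to Young \cite{Young}; see also \cite{DWY}. If
$\varphi$ is a $\cC^2$ diffeomorphism of a compact manifold, $\nu$ is ergodic
and $\mathbf O$ is an open neighbourhood of its support, then
\[
\liminf_{T\to\infty}\frac1T\log\mu\Big(\bigcap_{j=0}^T\varphi^{-j}(\mathbf O)\Big)
\ge\ent(\nu)-\sum_i\max\{\lambda_i(\nu),0\}.
\]
Apply it to the truncated vector field, regarded as a field on the sphere,
with $\mathbf O$ the interior of $\bG$. By \eqref{eq:tails} with $p=0$, the
left side is at most $-\kappa$. This proves (iii).

Assume now (iii) and the stated restriction on the classes. A class with no
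surface satisfies (b). On any other class, an ergodic measure of positive
entropy has just one positive exponent, which equals $\lambda_*$. Hence
$\ent(\nu)\le\lambda_*(\nu)-\kappa$. A measure of zero entropy satisfies
$\ent(\nu)\le\lambda_*(\nu)-\alpha$. So (c) holds, and (i) follows.

An ergodic measure of positive entropy has a positive and a negative exponent,
by Ruelle's inequality for $\varphi$ and $\varphi^{-1}$. It gives no mass to
equilibria, so by recurrence the direction of $h$ provides a zero exponent.
Hyperchaotic measures therefore require $d\ge4$.

Finally, suppose that no class contains a surface. If $\mu(\aleph_p)=0$ for
all $p$ in some $\cP(r,\varepsilon)$, Proposition \ref{prop:sink} gives (i)
through condition (b). The reverse implication is part of Theorem
\ref{thm:main}.\hfill$\blacksquare$

\subsection{Proof of Claim \ref{claim:yomdin}}\label{sec:proof-claim}

Cut $[0,1]$ into $\lceil M^{1/q}\rceil$ equal intervals and rescale each of
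them. It then suffices to treat $M=1$. Let $P$ be the Taylor polynomial of $u$
at $0$ of degree $q-1$. The derivatives of $u-P$ of orders $0,\dots,q$ are
bounded by $\beta$.

Fix $y\in B$. The set $u^{-1}(B)$ lies in
$\{t\in[0,1]:|P(t)-y|^2\le4\beta^2\}$, which is a union of at most $q$ closed
intervals $I$. For each of them, the polynomial $P\circ\theta_I-y$ is bounded
by $2\beta$ on $[0,1]$. All norms on polynomials of degree less than $q$ are
equivalent. So the derivatives of $u\circ\theta_I$ of orders $1,\dots,q$ are
bounded by $C'\beta$, where the integer $C'\ge1$ depends only on $q$ and $d$.
Cutting each $I$ into $C'$ equal parts gives the required
intervals.\hfill$\blacksquare$

\section{Conclusion}\label{sec:conclusion}

For a smooth interconnection satisfying a local and a non-local small gain
condition, volume need only expand along dominant directions in the gap,
provided each class contains no surface or satisfies the entropy condition
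(c). Almost global stability then holds robustly, with exponential tails and
an exceptional set of less than full dimension. The same conclusions hold for
$\cC^1$ systems under the density condition of \cite{SAP}.

For smooth systems, the criterion characterizes robust exponential tails
unless a class both contains a surface and carries a hyperchaotic measure. For
such classes, Theorem \ref{thm:converse} gives a sufficient condition and a
necessary one, but no characterization.

\end{document}
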